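# A short convergence proof for extended block Kaczmarz and Jacobi projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carp, Pomparău and Popa proved that the extended block Kaczmarz and Jacobi algorithms, written with Moore-Penrose pseudoinverses, converge to a least squares solution with no rank assumption on the blocks. For the Jacobi algorithm, the two relaxation parameters must lie in explicit intervals. We give a short, self-contained proof of this result. The errors of the two sequences generated by either algorithm are treated as one vector, which evolves under one linear map, and convergence follows by looking at an eigenvector of that map. The structural properties on which the original proof rests are recovered in a few more lines.

**Key Words:** Inconsistent least squares problem; extended block Kaczmarz algorithm; extended block Jacobi algorithm; Moore-Penrose pseudoinverse; spectral radius.

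**2010 Mathematics Subject Classification:** 65F10, 65F20.

## 1 Introduction

Discretized problems with measured data, such as those of image reconstruction, lead to linear systems $Ax=b$ that often have no solution. Here $A\neq0$ is a real $m\times n$ matrix and $b\in\mathbb R^m$. One then looks for $x\in\mathbb R^n$ such that

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in\mathbb R^n\}. \tag{1}$$

We write $M^T$, $M^\dagger$, $\mathcal R(M)$, $\mathcal N(M)$ and $\rho(M)$ for the transpose, Moore-Penrose pseudoinverse, range, null space and spectral radius of a matrix $M$. The orthogonal projector onto a subspace $V$ is $P_V$. Vectors carry the Euclidean scalar product and norm, and matrices carry the spectral norm. The solutions of (1) form the set $x_{LS}+\mathcal N(A)$, where the minimal norm solution $x_{LS}$ is characterized by

$$x_{LS}\in\mathcal R(A^T),\qquad A^T(b-Ax_{LS})=0. \tag{2}$$

Block Kaczmarz and Jacobi methods were studied by Elfving [3]. Popa [8] introduced extended versions, which also correct the right hand side, and proved that they solve (1) when the row and column blocks have full rank. Carp, Pomparău and Popa [2] removed the rank assumption. They verify six conditions on the iteration matrices, using results of Tanabe [10], Elfving [3] and Popa [8], and then invoke a general convergence theorem of Nicola, Petra, Popa and Schnörr [7].

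The shortest earlier convergence argument that we know for an extended sweep is [9, Theorem 4.1], written for blocks of one row or column. It starts from Tanabe's matrix form of the sweep and his operator norm bound. It then unrolls an inhomogeneous recursion for the error and estimates the resulting convolution sum.

The convergence proof given here needs no matrix form of the sweep, no operator norm bound for it, and no summation. It uses three properties of a sweep: it fixes solutions, it moves only along the row space, and, for a zero right hand side, it shortens every nonzero vector of that space. The joint error of the two sequences is multiplied by a fixed linear map, and the third property excludes eigenvalues of modulus at least one. The same properties give all six conditions of [2]. Apart from elementary linear algebra, we quote only the two textbook facts in Lemma 1.

The ingredients are classical. The shortening property goes back to Tanabe [10] for Kaczmarz sweeps and to Elfving [3] for Jacobi sweeps, and it is the idea behind the paracontracting matrices of Nelson and Neumann [6]. We prove it in full. Studying the eigenvalues of a single sweep on the row space is standard; see [3] and, recently, [4]. Our error recursion is in substance that of [9], and our eigenvector argument is the usual one for a block triangular matrix. The contribution of this note is the shorter proof obtained by combining them.

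Section 2 describes the algorithms and the conditions considered in [2]. Section 3 contains the proofs.

## 2 Extended block algorithms for the least squares problem

Split $A$, $A^T$ and any vector $c$ of length $m$ into blocks of rows,

$$A=\begin{bmatrix}A_1\\ \vdots\\ A_p\end{bmatrix},\qquad c=\begin{bmatrix}c_1\\ \vdots\\ c_p\end{bmatrix},\qquad A^T=\begin{bmatrix}B_1\\ \vdots\\ B_q\end{bmatrix},$$

where $c_i$ and $A_i$ have the same number of rows. The blocks may have any rank, and zero rows or columns are allowed. Put

$$\Delta_i=A_i^T(A_iA_i^T)^\dagger,\qquad \bar P_i=\Delta_iA_i,\qquad P_i=I-\bar P_i,\qquad \bar\phi_j=B_j^T(B_jB_j^T)^\dagger B_j .$$

The Kaczmarz algorithm applies the block corrections one after another. With $f^i(c;x)=x+\Delta_i(c_i-A_ix)$, its row and column sweeps are

$$F(c;\cdot)=f^1(c;\cdot)\circ\dots\circ f^p(c;\cdot),\qquad \Phi=(I-\bar\phi_1)\cdots(I-\bar\phi_q). \tag{3}$$

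The Jacobi algorithm applies them simultaneously. For real parameters $\omega$ and $\alpha$, its sweeps are

$$F^\omega(c;x)=x+\omega\sum_{i=1}^p\Delta_i(c_i-A_ix),\qquad \Phi^\alpha=I-\alpha\sum_{j=1}^q\bar\phi_j. \tag{4}$$

The parameter range in [2, Corollary 1] is

$$0<\omega<\frac2{\rho(E)},\quad 0<\alpha<\frac2{\rho(D)},\qquad\text{where } E=\sum_{i=1}^p\bar P_i,\quad D=\sum_{j=1}^q\bar\phi_j. \tag{5}$$

Both algorithms have the following form.

**Extended Block Algorithm**

*Initialization:* take any $x^0\in\mathbb R^n$ and set $y^0=b$.

*Iterative step:* for $k\ge0$,

$$y^{k+1}=Uy^k,\qquad x^{k+1}=G(b-y^{k+1};x^k). \tag{6}$$

The choice $(G,U)=(F,\Phi)$ is the Extended Block Kaczmarz algorithm (**EBK**). The choice $(G,U)=(F^\omega,\Phi^\alpha)$ is the Extended Block Jacobi algorithm with Relaxation Parameters (**EBJRP**). In both cases $G(c;x)$ is linear in the pair $(c,x)$.

The Extended General algorithm (**EGEN**) of [7] is (6) with $G(c;x)=Qx+Rc$, where the matrices $Q$, $R$, $U$ satisfy

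$$Q+RA=I,\qquad Uy=y\ \text{ for all } y\in\mathcal N(A^T), \tag{7}$$

$$\mathcal R(R)\subset\mathcal R(A^T),\qquad Uy\in\mathcal R(A)\ \text{ for all } y\in\mathcal R(A), \tag{8}$$

$$\|QP_{\mathcal R(A^T)}\|<1,\qquad \|UP_{\mathcal R(A)}\|<1. \tag{9}$$

These are the six conditions (26)-(31) of [2]. That paper shows that EBK and, under (5), EBJRP satisfy them, and it deduces convergence from [7, Theorem 2.6]. We prove both the convergence and the six conditions without using that theorem.

## 3 Main results

We first record the two standard facts that we need (see [1] for the first and [5, Section 5.6] for the second).

**Lemma 1.** *(i) For a real matrix $M$, the matrix $M^T(MM^T)^\dagger M=M^\dagger M$ is the orthogonal projector onto $\mathcal R(M^T)$.*

*(ii) If all eigenvalues of a linear map $T$ of a finite dimensional complex normed space have modulus less than $1$, then $\|T^k\|\le C\theta^k$ for some $C>0$, some $\theta\in(0,1)$ and all $k\ge0$.*

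Thus $\bar P_i$ and $P_i$ are the orthogonal projectors onto $\mathcal R(A_i^T)$ and $\mathcal N(A_i)$. Since eigenvectors may be complex, we let our real matrices act on complex vectors, with the Hermitian scalar product, and take ranges and null spaces over $\mathbb C$. The projectors remain orthogonal, and $\mathcal R(A^T)$ remains orthogonal to $\mathcal N(A)$.

**Lemma 2.** *Let $(G,U)$ be $(F,\Phi)$ or $(F^\omega,\Phi^\alpha)$, and let $c,y\in\mathbb C^m$, $x\in\mathbb C^n$. Then:*

*(a) $G(Ax;x)=x$, and $Uy=y$ if $A^Ty=0$.*

*(b) $G(c;x)-x\in\mathcal R(A^T)$ and $Uy-y\in\mathcal R(A)$.*

*(c) $\|G(0;x)\|<\|x\|$ if $0\ne x\in\mathcal R(A^T)$, and $\|Uy\|<\|y\|$ if $0\ne y\in\mathcal R(A)$. For the Jacobi pair, this part assumes (5).*

*Proof.* The map $U$ is $G(0;\cdot)$ constructed from $A^T$, $B_j$, $\alpha$ in place of $A$, $A_i$, $\omega$. So it suffices to treat $G$.

A sweep only adds multiples of corrections $\Delta_i(c_i-A_iz)$, where $z$ is the current point. These vanish when $c=Az$, and they always lie in $\mathcal R(A_i^T)\subset\mathcal R(A^T)$. This proves (a) and (b).

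For (c), let $0\ne x\in\mathcal R(A^T)$. Then $Ax\neq0$, so $\bar P_ix\ne0$ for some $i$. If $i$ is the largest such index, then $P_{i+1},\dots,P_p$ fix $x$, and

$$\|F(0;x)\|^2=\|P_1\cdots P_ix\|^2\le\|P_ix\|^2=\|x\|^2-\|\bar P_ix\|^2<\|x\|^2 .$$

For the Jacobi sweep, $\langle Ex,x\rangle=\sum_l\|\bar P_lx\|^2>0$. Also $\|Ex\|^2\le\rho(E)\langle Ex,x\rangle$, because $E$ is symmetric positive semidefinite. Hence, by (5),

$$\|F^\omega(0;x)\|^2=\|x-\omega Ex\|^2\le\|x\|^2-\omega\bigl(2-\omega\rho(E)\bigr)\langle Ex,x\rangle<\|x\|^2 .\qquad\square$$

We can now prove the convergence result of [2], for both algorithms at once.

**Theorem 1.** *For any block decompositions, any $b\in\mathbb R^m$ and any $x^0\in\mathbb R^n$, the sequence $(x^k)_{k\ge0}$ generated by EBK, or by EBJRP with parameters satisfying (5), converges at a geometric rate to*

$$x^*=P_{\mathcal N(A)}x^0+x_{LS}. \tag{10}$$

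*Proof.* Put $y^*=b-Ax^*$. By (2), $A^Ty^*=0$, so Lemma 2(a) gives $y^*=Uy^*$ and $x^*=G(b-y^*;x^*)$. Subtracting these equalities from (6), we see that the error $e^k=(y^k-y^*,\,x^k-x^*)$ satisfies

$$e^{k+1}=Te^k,\qquad\text{where } T(y,x)=\bigl(Uy,\ G(-Uy;x)\bigr).$$

By Lemma 2(b), the linear map $T$ sends $V=\mathcal R(A)\times\mathcal R(A^T)$ into itself. This space contains $e^0=(Ax^*,\,P_{\mathcal R(A^T)}x^0-x_{LS})$.

Let $(y,x)\in V$ be an eigenvector of $T$, with eigenvalue $\lambda$. If $y\ne0$, consider the equality $Uy=\lambda y$. If $y=0$, then $x\neq0$ and $G(0;x)=\lambda x$. In either case Lemma 2(c) gives $|\lambda|<1$. By Lemma 1(ii), applied on $V$, the error $e^k=T^ke^0$ tends to $0$ geometrically. $\square$

The next statement contains Theorem 2, Theorem 3 and Corollary 1 of [2]. It shows that both methods are EGEN algorithms.

**Theorem 2.** *For EBK, let $U=\Phi$ and*

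$$Q=P_1\cdots P_p,\qquad R=[\,\Delta_1\mid P_1\Delta_2\mid\dots\mid P_1\cdots P_{p-1}\Delta_p\,].$$

*For EBJRP, let $U=\Phi^\alpha$ and*

$$Q=I-\omega E,\qquad R=\omega\,[\,\Delta_1\mid\dots\mid\Delta_p\,].$$

*Then:*

*(i) $G(c;x)=Qx+Rc$ in both cases;*

*(ii) conditions (7) and (8) hold in both cases, for all real $\omega$ and $\alpha$;*

*(iii) conditions (9) hold for EBK and, under (5), for EBJRP.*

*Proof.* (i) For EBJRP this restates (4). For EBK, write $f^i(c;x)=P_ix+\Delta_ic_i$. In the composition (3), the vector $x$ is multiplied by $P_1\cdots P_p$, and the term $\Delta_ic_i$ by the projectors applied after it, namely $P_1\cdots P_{i-1}$.

(ii) By (i), Lemma 2(a) is exactly (7). Lemma 2(b), with $x=0$, gives (8).

(iii) The norm $\|QP_{\mathcal R(A^T)}\|$ is the value of $\|Qx\|=\|G(0;x)\|$ at some unit vector $x\in\mathcal R(A^T)$, since the unit sphere is compact. This value is less than $1$ by Lemma 2(c). The same argument applies to $U$. $\square$

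**Remark 1.** The proof of Theorem 1 also proves the general convergence theorem of [7], in the form quoted in [2, Theorem 1]. Indeed, for $G(c;x)=Qx+Rc$, conditions (7) give Lemma 2(a) and conditions (9) give Lemma 2(c). The space $V$ is invariant by (8), because $G(c;x)-x=R(c-Ax)$.

**Remark 2.** The range (5) cannot be enlarged. Suppose that EBJRP converges to (10) for all $b$ and $x^0$.

First take $b=0$, and let $x^0$ be an eigenvector of $E$ for the eigenvalue $\rho(E)>0$. Then $x^0\in\mathcal R(A^T)$, so $x^*=0$, while $x^k=(1-\omega\rho(E))^kx^0$. This forces the bounds on $\omega$.

Next let $b$ be an eigenvector of $D$ for $\rho(D)>0$. Then $b=Ax_{LS}\neq0$ and $y^k=\mu^kb$, with $\mu=1-\alpha\rho(D)$. Hence

$$\mu^{k+1}Rb=R(b-Ax^k)-(x^{k+1}-x^k)\longrightarrow0 .$$

We have $Rb=\omega Ex_{LS}\ne0$, because $\langle Ex_{LS},x_{LS}\rangle>0$ as in the proof of Lemma 2. So $|\mu|<1$, which gives the bounds on $\alpha$.
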